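# Reconciling incompatible working models for multiply robust and adaptive estimation of a causal effect with missing confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is missing at random, the propensity score, the outcome model and the imputation model constrain one another, and separate estimates of them usually belong to no joint distribution. Evans, Fulcher and Tchetgen Tchetgen (2020) argued that a coherent likelihood can be had only by giving up multiple robustness. We show that the conflict disappears if the data are used to reconcile the estimates. We assume that the density given the baseline covariates is bounded above and below.

From $J$ arbitrary bounded estimates of conditional densities or regressions, we construct one joint law that retains the accuracy of each. The loss is a factor near one plus two additive terms: $\{\log(2J)/n\}^{1/2}$, and the product of the missingness and imputation errors. The influence function estimator at this law is quadruply robust.

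For every average of a rational function of conditional moments, the estimator also matches the minimax risk of an oracle that sees the missing values and knows bounds on the errors. This holds up to a constant, the same product and $n^{-1/2}$, provided the bounds exceed the two additive terms and remain feasible when halved.

For a binary outcome, under nondegeneracy conditions, we compute the minimax rate for the effect of treatment on the treated. It takes three forms. Our estimator attains one of them adaptively, and no estimator adapts to the other two.

## 1 Introduction

An observational study with an incompletely recorded confounder calls for two adjustments. Confounding is handled with a propensity score $p$ or an outcome regression $m$. Missingness is handled with a missingness probability $\pi$ or an imputation density $t$ (Robins, Rotnitzky and Zhao, 1994). Williamson, Forbes and Wolfe (2012) combined the two in an estimator that is consistent if one of $p,m$ and one of $\pi,t$ is correct. Its bias is a sum of two products of errors, a structure also known from two-phase designs (Hejazi et al., 2021; Qiu et al., 2026).

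Evans, Fulcher and Tchetgen Tchetgen (2020) pointed out that $p$, $m$ and $t$ describe overlapping parts of one distribution, so that models for them can contradict each other. They reparametrized the likelihood with the odds ratios of Chen (2007), and concluded that a coherent analysis can be no more than doubly robust. Levis et al. (2025) avoided the overlap by replacing $p$ and $m$ with models that omit the missing confounder. Babino, Rotnitzky and Robins (2019) dealt with a related incompatibility in longitudinal studies. Each of these proposals builds a parametrization for one problem, and the analyst must model its components.

A separate literature asks what can be done with given nuisance estimates when only their accuracy is known. Balakrishnan, Kennedy and Wasserman (2023) introduced this structure-agnostic framework. Jin and Syrgkanis (2025) proved that first-order debiasing is optimal in it for a broad class of functionals described by a regression and its representer. These results do not cover an arbitrary collection of overlapping estimates. With such a collection, an accurate estimate of one function carries information about the others, but the analyst does not know which estimates are accurate.

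In this paper we give a general treatment of overlapping estimates, assuming that densities are bounded above and below.

First, we confirm that reparametrization cannot solve the problem. No variation independent parametrization containing $p$ and $m$ makes the efficient influence function quadruply robust (Result 1).

Second, we show that the data can solve it. Any finite collection of bounded estimates of conditional densities or regressions can be merged into one law that retains the accuracy of each, up to small additive terms (Result 2). The usual estimator, evaluated at this law, is quadruply robust (Result 4).

Third, the same law gives adaptively minimax estimators of all rational functionals, up to $n^{-1/2}$ and the product of the errors in $\pi$ and $t$ (Result 5). The error bounds must exceed the additive terms of Result 2 and remain feasible when halved. A weaker bound covers analytic functionals, including causal effects with a continuous missing confounder.

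Fourth, for a binary outcome and a nondegenerate reference law we find the minimax rate, and we determine when it can be attained adaptively (Results 6 and 7). The unreconciled estimator can converge at rate $n^{-1/4}$ where the reconciled one converges at rate $n^{-1/2}$.

The construction borrows several ideas. Minimizing a total discrepancy from incompatible conditionals goes back to Arnold and Gokhale (1998). Reweighting several objectives in order to meet all of them is the idea of approachability (Blackwell, 1956; Lee et al., 2022). Serving many convex losses with one predictor is the aim of omniprediction (Gopalan et al., 2022). Averaging exponential weights iterates follows Juditsky, Rigollet and Tsybakov (2008). In causal inference and missing data, Han and Wang (2013) combine several candidates for the same nuisance function, and van der Laan, Luedtke and Carone (2024) calibrate nuisance estimates. Our lower bounds use the mixing argument of Robins and Ritov (1997). Proofs are in the supplementary materials.

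## 2 Preliminaries

### 2.1 Full Data Setting

Let $A\in\{0,1\}$ be a treatment, $Y\in[0,1]$ an outcome, $C$ the fully observed baseline covariates, and $L$ a further confounder. Write
$$p=\operatorname{pr}(A=1\mid L,C),\qquad \omega=\frac{p}{1-p},\qquad m_a=E(Y\mid A=a,L,C),\qquad m=(m_0,m_1).$$
Under consistency, no unmeasured confounding and positivity, the effect of treatment on the treated is $\{E(AY)-\psi\}/\operatorname{pr}(A=1)$, where $\psi=E(Am_0)$. The other two quantities can be estimated by sample means, so we study $\psi$.

Its efficient influence function is $\phi-\psi$ (Hahn, 1998), where
$$\phi=(1-A)\,\omega\,(Y-m_0)+Am_0 .$$
If $\phi^*$ is computed from working values $p^*$ and $m^*$, then
$$E\phi^*-\psi=E\{(1-A)(\omega^*-\omega)(m_0-m_0^*)\}.\tag{1}$$

Most of our results concern general full data $(C,X)$ with $X=(Z,L)$. In the example, $Z=(A,Y)$. All spaces are standard Borel. Let $\mu$ be a product of probability measures on the coordinates of $X$, uniform on binary coordinates, and let $f_c$ be the $\mu$-density of $X$ given $C=c$. We drop the subscript $c$ when no confusion can arise, and write $f_V$ for the marginal density of a subvector $V$.

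The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$. For a function that also depends on $c$, put $\|h\|^2=E\|h_C\|_\mu^2$.

**Assumption 1.** *Bounded density:* for a known $\delta\in(0,1)$, every $f_c$ belongs to
$$\Theta=\Big\{f:\ \delta\le f\le\delta^{-1},\ \int f\,d\mu=1\Big\}.$$

Assumption 1 is a strong form of positivity. It does not restrict the dimension of $C$ or the way $f_c$ varies with $c$.

### 2.2 Missing Data Setting

Let $R$ indicate that $L$ is recorded, so that we observe independent copies of $(C,Z,R,RL)$. Let $\pi=\operatorname{pr}(R=1\mid Z,C)$ and $t=f/f_Z$.

**Assumption 2.** *Missing at random:* $R\perp L\mid Z,C$, and $\pi\ge\delta$.

**Assumption 3.** *Working estimates:* all nuisance estimates are fixed functions, $\delta\le\hat\pi\le1$, and $\hat t$ is a conditional density bounded by $\delta^{-2}$.

Estimates computed on a separate sample can be treated as fixed by conditioning on that sample. Complete data are the case in which $L$ is empty and $\pi=\hat\pi=1$.

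For a function $h$ of the full data, define the augmented inverse probability weighted transform
$$Th=\frac{R}{\hat\pi}h(Z,L)-\Big(\frac{R}{\hat\pi}-1\Big)\int h(Z,l)\,\hat t(l\mid Z,C)\,d\mu(l).$$
Conditioning on $(Z,C)$ gives
$$E(Th\mid C)=\langle h,f+b\rangle,\qquad b=\Big(\frac{\pi}{\hat\pi}-1\Big)f_Z\,(t-\hat t).\tag{2}$$
The bounds in Assumptions 1 and 3, with Jensen's inequality, give
$$|Th|\le2\delta^{-1}\sup|h|,\qquad E\{(Th)^2\mid C\}\le4\delta^{-5}\|h\|_\mu^2.\tag{3}$$

In the example, take $\hat p$ and $\hat m$ with values in $[0,1]$, and let
$$e_p=\|\hat p-p\|,\quad e_m=\|\hat m-m\|,\quad e_\pi=\sup|\hat\pi-\pi|,\quad e_t=\|\hat t-t\|.$$
The *unreconciled* estimator is the sample mean of $T\hat\phi$. If $\hat p$ is bounded away from one, (1) and (2) bound its bias by a multiple of $e_pe_m+e_\pi e_t$. However, no distribution need have $\hat p$, $\hat m$ and $\hat t$ as its conditionals.

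One may try to restore coherence by replacing $t$ with a parameter $\tau$ that is variation independent of $p$ and $m$. The following result shows that this always loses one of the four routes to consistency.

**Result 1.** *Omit $C$, and consider all densities of $(A,Y,L)$ bounded away from zero and infinity, where $Y$ and $L$ are nondegenerate. Let $\tau$ be any function of the law such that $p$, $m$ and $\tau$ are variation independent. Let the working imputation density be any function of the working values $(p^*,m^*,\tau^*)$. Then $T\phi^*$ is biased for $\psi$ at some true law and some working values with $p^*=p$ and $\tau^*=\tau$.*

## 3 Reconciliation

We leave the working models as they are and use the data to decide how much each should be altered. The starting point is that the usual working estimates are linear restrictions on $f$.

If $\hat q$ estimates the conditional density $q$ of $U$ given $(V,C)$, put
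$$Df=f_{UV}-\hat q f_V=f_V\,(q-\hat q).$$
If $\hat m$ estimates $m=E(Y\mid V,C)$, put
$$Df=\int (y-\hat m)\,f_{YV}\,d\mu(y)=f_V\,(m-\hat m).$$
In both cases $D$ is a known linear operator. By Assumption 1, $\|Df\|$ is within a factor $\delta^{-1}$ of the $L^2$ error of the estimate.

**Assumption 4.** *Linear working models:* for $j=1,\dots,J$, we are given linear operators $D_j=D_{j,c}$, measurable in $c$, with norm at most $B\ge1$ on $L^1(\mu)$, $L^2(\mu)$ and $L^\infty(\mu)$. The first is the imputation model, $D_1f=f-\hat tf_Z$.

The error of model $j$ at $f$ is $e_j(f)=\|D_jf\|$. The models may overlap in any way, and several may estimate the same function.

For a probability vector $\lambda$, define the weighted compromise
$$f^\lambda_c=\arg\min_{h\in\Theta}\Big\{\sum_j\lambda_j\|D_{j,c}h\|_\mu^2+n^{-1}\|h\|_\mu^2\Big\}.\tag{4}$$
When $X$ is categorical, this is a quadratic program. Fix $\zeta\in(0,1/3]$, and set $M=10B^2\delta^{-5}$ and $\eta=\zeta/(2M)$. Start from uniform weights $\lambda_1$, and for observations $i=1,\dots,n$ proceed as follows.

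1. Put $f^i=f^{\lambda_i}$. At $c=C_i$, compute the residuals $r_{ij}=D_jf^i$.
2. With $D_j^{\top}$ the adjoint and $T_i$ the transform at observation $i$, compute
$$S_{ij}=(1-\zeta)\|r_{ij}\|_\mu^2-T_i(D_j^{\top}r_{ij}).$$
3. Set $\lambda_{i+1,j}\propto\lambda_{ij}\exp(\eta S_{ij})$.

The *reconciled density* is $\bar f=n^{-1}\sum_if^i$. It lies in $\Theta$ for every $c$. The score $S_{ij}$ tends to be positive when the current compromise departs from model $j$ by more than the data support, and model $j$ then gains weight.

Below, $\gamma\in(0,1)$ is a failure probability. The symbol $\lesssim$ hides constants that depend only on $\delta$, $B$, $\zeta$, $\gamma$ and the degree $N$ of Section 4.

**Result 2.** *Under Assumptions 1–4, with probability at least $1-\gamma$, for all $j=1,\dots,J$,*
$$e_j(\bar f)\le(1+3\zeta)\,e_j(f)+K\Big[e_\pi\,e_1(f)+\Big\{\frac{\log(2J/\gamma)}{n}\Big\}^{1/2}\Big],$$
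*where $K$ depends only on $\delta$, $B$ and $\zeta$.*

Apart from the product that comes from missingness, the bound for model $j$ involves no other model's error. With complete data or known $\pi$, an accurate model stays accurate however poor the others are. A compromise chosen without data cannot have this property: if two estimates are incompatible it must alter one of them, and that one may be exact.

The restriction to linear working models cannot simply be dropped. The level sets of the modelled quantity have to be closed under averaging.

**Result 3.** *Suppose the data are complete and $C$ has no atoms. Let $\theta:\Theta\to\mathbb R$ be continuous, with $\theta(f^0)=\theta(f^1)\ne\theta(f^*)$ for $f^*=(f^0+f^1)/2$. Take as working estimates the value $\hat\theta=\theta(f^0)$ and the density $f^*$. No sequence of $\Theta$-valued estimators $\tilde f$ has both of the following properties:*

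*(i) $\|\tilde f-f^*\|\to0$ in probability when $f_c\equiv f^*$;*

*(ii) $\int\min\{1,|\theta(\tilde f_c)-\hat\theta|\}\,dP_C(c)\to0$ in probability, uniformly over laws with $\theta(f_c)\equiv\hat\theta$.*

The odds ratio is such a quantity, because an average of two independence tables need not be an independence table. Thus odds ratio models cannot in general be reconciled with other models without loss of accuracy, whereas models for $p$, $m$ and $t$ can.

## 4 Multiply Robust and Adaptive Inference

Consider a target $\psi=E\,g(f_C)$.

**Assumption 5.** *Analytic functional:* for all $f,f'\in\Theta$, the function $s\mapsto g\{f+s(f'-f)\}$ extends holomorphically to the complex numbers within $1/B$ of $[0,1]$, and is bounded there by $B$. Its derivative at zero is $\langle\phi_f,f'-f\rangle$, where $\phi_f$ is measurable in $f$ and $\|\phi_f\|_\mu\le B$.

We call $g$ *rational* if, in addition, it is a ratio of polynomials of degree at most $N$ in finitely many moments $\langle h,f\rangle$, with denominator between $1/B$ and $B$ on $\Theta$.

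The functional $E(Am_0)$ satisfies Assumption 5, because the density in the denominator of $m_0$ has modulus at least $\delta/2$ for $s$ within $\delta^2/2$ of $[0,1]$. It is rational when $L$ is categorical, whatever the type of $Y$. The same holds for the average causal effect. The mediation formula and the longitudinal g-formula are rational when the treatments and intermediate variables are categorical.

Let $\bar T$ be the transform $T$ with $\hat t$ replaced by $\bar t=\bar f/\bar f_Z$. Using a second sample of size $n$, define
$$\hat\psi=\mathbb P_n\big\{g(\bar f_C)+\bar T\phi_{\bar f_C}-\langle\phi_{\bar f_C},\bar f_C\rangle\big\}.\tag{5}$$
This is the ordinary one-step estimator, with every nuisance function taken from the single likelihood $(\bar f,\hat\pi)$.

**Result 4.** *Let $\psi=E(Am_0)$, let Assumptions 1–3 hold, and reconcile $\hat t$, $\hat p$ and $\hat m$. With probability at least $1-\gamma$,*
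$$|\hat\psi-\psi|\lesssim e_pe_m+e_\pi e_t+n^{-1/2}.$$
*Suppose further that all four errors tend to zero and $e_pe_m+e_\pi e_t=o(n^{-1/2})$. Then the average of $\hat\psi$ and its version with the two samples exchanged is asymptotically linear with the efficient influence function.*

In particular, $\hat\psi$ is root-$n$ consistent if one of $e_p,e_m$ and one of $e_\pi,e_t$ is $O(n^{-1/2})$. A coherent likelihood is therefore compatible with all four routes of Williamson, Forbes and Wolfe (2012).

Reconciliation also extracts the information that the estimates carry about one another. For radii $\varepsilon=(\varepsilon_1,\dots,\varepsilon_J)$, let
$$\mathcal F(\varepsilon)=\{f:\ f_c\in\Theta\text{ for all }c,\ \ e_j(f)\le\varepsilon_j\text{ for all }j\},$$
with the law of $C$ held fixed. Define the oracle risk
$$\mathcal R_n(\varepsilon)=\inf_{\tilde\psi}\sup_{f\in\mathcal F(\varepsilon)}E|\tilde\psi-\psi|.$$
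Here $\tilde\psi$ uses $n$ records *with no missing values*. It may depend on $\varepsilon$, the working estimates and the law of $C$.

**Result 5.** *Let Assumptions 1–5 hold, let $C$ have no atoms, and let $n\ge2$. Suppose that $f\in\mathcal F(\varepsilon)$, where*
$$\min_j\varepsilon_j\ge\max\big[e_\pi\varepsilon_1,\ \{\log(2J)/n\}^{1/2}\big].$$

*(a) If $g$ is rational and $\mathcal F(\varepsilon/2)$ is nonempty, then with probability at least $1-\gamma$,*
$$|\hat\psi-\psi|\lesssim\mathcal R_n(\varepsilon)+e_\pi\varepsilon_1+n^{-1/2}.$$

*(b) For general $g$, there is a constant $K'\lesssim1$ such that with probability at least $1-\gamma$,*
$$|\hat\psi-\psi|\lesssim(\log n)^2\,\mathcal R_n(K'\varepsilon)+e_\pi\varepsilon_1+n^{-1/2}.$$

The reconciled density depends on neither $\varepsilon$ nor $g$. The comparison holds for each given collection of working estimates, compatible or not, and the constants do not depend on $J$.

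With complete data, or with a two-phase design in which $\pi$ is known, the middle term vanishes. Part (a) then says that, up to a constant and $n^{-1/2}$, no reparametrization or other estimator has a better worst-case guarantee. The analyst does not need to work out the robustness pattern of the problem in order to attain it.

The reason is that the bias of (5) measures the curvature of $g$ between $f$ and $\bar f$. Since $\bar f$ is a true density that nearly satisfies the error bounds, it is itself a possible data law. Mixtures of such laws turn the curvature into a lower bound for every estimator.

## 5 Minimax Rates for a Binary Outcome

We now return to $\psi=E(Am_0)$, compute the minimax rate, and ask whether the term $e_\pi e_t$ is necessary. Let $Y$ be binary, let $L$ be arbitrary, and let $C$ have no atoms.

For $\varepsilon=(\varepsilon_p,\varepsilon_m,\varepsilon_\pi,\varepsilon_t)\in[0,1]^4$, let $\mathcal P(\varepsilon)$ consist of the pairs $(f,\pi)$ that satisfy Assumptions 1 and 2 and whose four errors are at most these radii. Let $\mathcal M_n(\varepsilon)$ be the minimax expected absolute error over $\mathcal P(\varepsilon)$, based on $n$ incomplete records.

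**Assumption 6.** *Nondegenerate reference law:* $2\delta\le\hat\pi\le1-\delta$, and $\mathcal P(\varepsilon/2)$ contains a pair $(f^\circ,\hat\pi)$ with
$$2\delta\le f^\circ\le(2\delta)^{-1},\qquad \operatorname{var}^\circ(\omega^\circ\mid A=0,C)\ge\delta.$$

The variance condition says that treatment depends on $L$. The rate depends on whether the always observed variables can stand in for $L$ under $f^\circ$. In the following definitions, $u$ and $v$ are measurable, $|u|\le\delta^{-1}$, $v=v(L,C)$ and $|v|\le1$. Consider the condition that some $v$ satisfies
$$E^\circ(v\mid A=1,Y,C)=0,\qquad E^\circ(Avm_0^\circ\mid C)\ge\delta.\tag{6}$$

- **Type I:** some $u(Y,C)$ satisfies $E^\circ(u\mid A=1,L,C)=m_0^\circ$.
- **Type II:** (6) holds, and some $u(A,Y,C)$ satisfies $E^\circ(u\mid L,C)=p^\circ m_0^\circ$.
- **Type III:** (6) holds for a $v$ that also satisfies $E^\circ(v\mid A=0,Y,C)=0$.

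At any one value of $c$, exactly one type holds for small enough $\delta$. Type I means that $m_0^\circ$ lies in the span of $1$ and $m_1^\circ$, and (6) means that it does not. Type III means that $p^\circ m_0^\circ$ lies outside the span of the four functions $\operatorname{pr}^\circ(A=a,Y=y\mid L,c)$. The definitions require the same type for all $c$.

Counting dimensions, a generic law is of Type I if $L$ has two levels, of Type II if it has three or four, and of Type III if it has five or more. A law with $m_0^\circ=m_1^\circ$ is always of Type I.

**Result 6.** *Under Assumptions 3 and 6,*
$$\rho(\varepsilon)\lesssim\mathcal M_n(\varepsilon)\lesssim\rho(\varepsilon)+n^{-1/2},$$
*where*
$$\rho(\varepsilon)=\begin{cases}
\varepsilon_p\varepsilon_m+\min(\varepsilon_\pi\varepsilon_t,\ \varepsilon_m)&\text{in Type I},\\[2pt]
\varepsilon_p\min(\varepsilon_m,\ \varepsilon_p+\varepsilon_t)+\min(\varepsilon_\pi\varepsilon_t,\ \varepsilon_p+\varepsilon_m)&\text{in Type II},\\[2pt]
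\varepsilon_p\min(\varepsilon_m,\ \varepsilon_p+\varepsilon_t)+\varepsilon_\pi\varepsilon_t&\text{in Type III}.
\end{cases}$$

In none of the three types is the familiar bound $\varepsilon_p\varepsilon_m+\varepsilon_\pi\varepsilon_t$ sharp for all radii. In Types I and II there is a fifth route to root-$n$ consistency: correct $p$ and $m$ suffice, even if both missing data models are wrong.

The next result determines which of these gains are available when $\varepsilon$ is unknown. Let $\mathcal P_0=\mathcal P(0,1,0,1)$, a class on which inverse probability weighting is unbiased.

**Result 7.** *Suppose that the conditions of Result 6 hold.*

*(a) For every law in $\mathcal P(\varepsilon)$, with probability at least $1-\gamma$, the estimator of Result 4 satisfies*
$$|\hat\psi-\psi|\lesssim\rho(\varepsilon)+\varepsilon_\pi\varepsilon_t+n^{-1/2}.$$

*(b) If $\hat p=p^\circ$, then every estimator, at every sample size, satisfies*
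$$\sup_{\mathcal P(\varepsilon)}E|\tilde\psi-\psi|+\sup_{\mathcal P_0}E|\tilde\psi-\psi|\gtrsim\rho(\varepsilon)+\varepsilon_\pi\varepsilon_t .$$

In Type III, the reconciled estimator therefore attains the minimax rate adaptively.

In Types I and II no estimator does. Take the working estimates to be those of $f^\circ$. The minimax risk is $O(n^{-1/2})$ on $\mathcal P(0,0,1,1)$ and on $\mathcal P_0$, yet by (b) no estimator is uniformly consistent on both. The fifth route can be used only by giving up validity under known $p$ and $\pi$. In the setting of (b), the rate of $\hat\psi$ is the best possible among estimators that are root-$n$ consistent on $\mathcal P_0$.

The unreconciled estimator is not optimal. In Type II or III, take $\hat p=p^\circ$, $\hat t=t^\circ$, $\hat m=m^\circ/2$ and $\pi=\hat\pi$. Let the true density be
$$f^\circ\big[1+n^{-1/4}\{A-E^\circ(A\mid C)\}\big].$$
Then $e_t=0$ and $e_p\asymp n^{-1/4}$. By (1), the unreconciled estimator has bias of order $n^{-1/4}$. By Result 7(a), the reconciled estimator has error of order $n^{-1/2}$.

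## 6 Discussion

Overlap among nuisance functions has usually been treated as a defect to be removed by reparametrization. Results 1 and 2 support a different practice: fit the models that are natural for the problem, and reconcile them afterwards. The overlap then becomes a source of information. For example, suppose the outcome is binary and the true law satisfies (6). Lemma 2 below lets us replace $e_m$ by $\min(e_m,e_p+e_t)$ throughout Result 4. Efficiency is then possible with an inconsistent outcome model, so it does not require all four working models to hold at once.

The results have limits. We assume bounded densities and measure the error in $\pi$ uniformly. For functionals that are not rational, Result 5 loses a logarithmic factor and enlarges the radii. Optimality refers to classes defined by the errors alone, and knowledge of smoothness or of the learning algorithms may permit faster rates (Gu et al., 2026). We give no confidence intervals outside the efficient case. Finally, we treat one block of missing variables, and general missingness patterns would need an analogue of (2).

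---

# Supplementary Materials

## Proof of Result 1. Limits of Reparametrization

Let $f$ be a law under which $L$ is independent of $(A,Y)$, so that $p$ and $\omega$ are constant. By variation independence, there is a law $f'$ with the same $p$ and $\tau$ whose regression $m'_0$ is not constant. Use the working values $(p,m',\tau)$, their imputation density $t^*$, and $\hat\pi=1/2$.

Suppose that $T\phi^*$ is unbiased under both $f$ and $f'$, for every missingness mechanism. The term (1) vanishes under both laws. Letting $\pi$ vary in (2) then shows that, almost everywhere,
$$E_f(\phi^*\mid Z)=\int\phi^*t^*\,d\mu(l)=E_{f'}(\phi^*\mid Z).$$
On $A=0$ we have $\phi^*=\omega(Y-m'_0)$. Hence $E_{f'}(m'_0\mid A=0,Y)=E_f(m'_0\mid A=0,Y)$, which is constant. It follows that $\operatorname{cov}_{f'}(Y,m'_0\mid A=0)=0$. But this covariance equals $\operatorname{var}_{f'}(m'_0\mid A=0)>0$, a contradiction. ∎

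## Proof of Result 2. Accuracy of the Reconciled Density

**The compromise.** The objective in (4) is strongly convex, and $\Theta$ is closed and convex, so the minimizer exists and is unique. It is the limit of projected gradient iterates, and hence is measurable in $(\lambda,c)$. We use jointly measurable versions throughout.

Since the true $f_c$ lies in $\Theta$, the first-order condition gives
$$\sum_j\lambda_{ij}\langle r_{ij},D_j(f^i-f)\rangle\le n^{-1}\langle f^i,f-f^i\rangle\le(n\delta)^{-1}.\tag{7}$$

**Moments of the scores.** Let $E_i$ denote expectation given the first $i-1$ observations. By (2),
$$E_i(S_{ij}\mid C_i)=\langle r_{ij},D_j(f^i-f)\rangle-\zeta\|r_{ij}\|_\mu^2-\langle r_{ij},D_jb\rangle.\tag{8}$$
We have $|r_{ij}|\le B/\delta$. By duality, $D_j^\top$ has norm at most $B$ on $L^2$ and on $L^\infty$. Therefore (3) gives
$$|S_{ij}|\le3B^2\delta^{-2}\le M,\qquad E_i(S_{ij}^2\mid C_i)\le(2B^2\delta^{-2}+8B^2\delta^{-5})\|r_{ij}\|_\mu^2\le M\|r_{ij}\|_\mu^2 .\tag{9}$$
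Put $\kappa=\|b\|$. Since $b=(\pi/\hat\pi-1)D_1f$, we have $\kappa\le\delta^{-1}e_\pi e_1(f)$.

**No cumulative score is large.** We use $e^x\le1+x+x^2$ for $|x|\le1$, together with
$$|\langle r_{ij},D_jb\rangle|\le\frac\zeta2\|r_{ij}\|_\mu^2+\frac{B^2}{2\zeta}\|b\|_\mu^2 .$$
In the resulting bound on $E_i(e^{\eta S_{ij}}\mid C_i)$, the explicit multiples of $\|r_{ij}\|_\mu^2$ cancel, because $\eta M=\zeta/2$. Summing against $\lambda_{ij}$ and using (7),
$$E_i\sum_j\lambda_{ij}e^{\eta S_{ij}}\le1+\eta\Delta,\qquad \Delta=\frac1{n\delta}+\frac{B^2\kappa^2}{2\zeta}.$$

Let $W_i=J^{-1}\sum_j\exp(\eta\sum_{k\le i}S_{kj})$, with $W_0=1$. Then $W_i/W_{i-1}=\sum_j\lambda_{ij}e^{\eta S_{ij}}$, so $EW_n\le e^{n\eta\Delta}$. Write $\ell=\log(2J/\gamma)/(n\eta)$. By Markov's inequality, with probability at least $1-\gamma/2$,
$$n^{-1}\sum_iS_{ij}\le\Delta+\ell\quad\text{for all }j.\tag{10}$$

**A large error would produce a large score.** Put $x_{ij}=e_j(f^i)$, which depends only on the first $i-1$ observations, and put $a_j=e_j(f)+B\kappa$. By (8) and the Cauchy–Schwarz inequality,
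$$E_iS_{ij}\ge(1-\zeta)x_{ij}^2-a_jx_{ij}.$$
With (9), this gives
$$E_ie^{-\eta S_{ij}}\le\exp\big[-\eta\{(1-3\zeta/2)x_{ij}^2-a_jx_{ij}\}\big].$$
Apply Markov's inequality to the corresponding product supermartingale, and take a union bound over $j$. With probability at least $1-\gamma/2$, for all $j$,
$$n^{-1}\sum_i\{(1-3\zeta/2)x_{ij}^2-a_jx_{ij}\}\le n^{-1}\sum_iS_{ij}+\ell.\tag{11}$$

Let $\bar x_j=n^{-1}\sum_ix_{ij}$. By (10), (11) and Jensen's inequality,
$$(1-3\zeta/2)\bar x_j^2-a_j\bar x_j\le\Delta+2\ell.$$
For $\zeta\le1/3$ we have $(1-3\zeta/2)^{-1}\le1+3\zeta\le2$, so
$$\bar x_j\le(1+3\zeta)a_j+(2\Delta+4\ell)^{1/2}.$$
Finally, $e_j(\bar f)\le\bar x_j$ by the triangle inequality. ∎

## A Mixing Lemma and Proof of Result 3

Let $(f^u,\pi^u)$, $u\in[0,1]$, be a jointly measurable family of conditional laws given $C$. A *patched* law uses $(f_c^{u(c)},\pi_c^{u(c)})$ at $c$, for a measurable function $u(\cdot)$ with finitely many values.

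**Lemma 1.** *Let $C$ have no atoms and let $|g|\le B$. Suppose that, for every $c$, the average over $u$ of the conditional observed data laws equals the conditional observed data law of $(f^*,\pi^*)$. Then, for every $n$ and every estimator,*
$$\sup_{\rm patched}E|\tilde\psi-\psi|+E_{*}|\tilde\psi-\psi|\ \ge\ \Big|E\int_0^1g(f^u_C)\,du-E\,g(f^*_C)\Big|.$$

*Proof.* Partition the space of $C$ into $k$ cells of probability $1/k$, and give the cells independent uniform labels $u$. This defines a random patched law.

If $C_1,\dots,C_n$ lie in different cells, then after averaging over the labels the remaining data have the same conditional law as under $(f^*,\pi^*)$. The two sample distributions are therefore within $n^2/k$ in total variation.

The target of the random law has mean $E\int g(f_C^u)\,du$ and standard deviation at most $Bk^{-1/2}$. We may truncate the estimator to $[-B,B]$. The triangle inequality then gives the claim up to an error $2Bn^2/k+Bk^{-1/2}$. Let $k\to\infty$. ∎

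For Result 3, use this construction with $f^0$ and $f^1$ equally likely and $k=n^3$. Every patched law has $\theta(f_c)\equiv\hat\theta$. If (i) holds, the total variation bound shows that $\|\tilde f-f^*\|\to0$ in probability under the random patched law as well. By continuity, the integral in (ii) then converges to $\min\{1,|\theta(f^*)-\hat\theta|\}>0$. Hence (ii) fails. ∎

## Proof of Result 4. Multiple Robustness

Define
$$\operatorname{Rem}_c=g(\bar f_c)-g(f_c)+\langle\phi_{\bar f_c},f_c-\bar f_c\rangle .$$
Since $\bar t\le\delta^{-2}$, both (2) and (3) apply to $\bar T$. Conditionally on the first sample, the estimator (5) therefore satisfies
$$|E\hat\psi-\psi|\lesssim E|\operatorname{Rem}_C|+e_\pi\|\bar t-t\|,\qquad \operatorname{var}(\hat\psi)\lesssim n^{-1}.\tag{12}$$

Let $\xi=e_\pi e_t+n^{-1/2}$. By Result 2 and the triangle inequality, with probability at least $1-\gamma/2$,
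$$\|\bar p-p\|\lesssim e_p+\xi,\qquad\|\bar m-m\|\lesssim e_m+\xi,\qquad\|\bar t-t\|\lesssim e_t+\xi.\tag{13}$$
By (1), $E|\operatorname{Rem}_C|\lesssim\|\bar p-p\|\,\|\bar m_0-m_0\|$. The conditional bias is thus at most a multiple of
$$(e_p+\xi)(e_m+\xi)+e_\pi(e_t+\xi).$$
All errors are bounded, so the first claim follows from Chebyshev's inequality.

Under the additional conditions, this bias is $o_p(n^{-1/2})$. By (13), the summand of (5), which equals $\bar T\phi_{\bar f}$, converges in $L^2(P)$ to
$$\frac R\pi\phi-\Big(\frac R\pi-1\Big)E(\phi\mid Z,C).$$
Conditionally on the first sample, the centred sample mean of the difference is therefore $o_p(n^{-1/2})$. Averaging over the two orders of the samples gives the second claim. ∎

## Proof of Result 5. Adaptive Optimality

By Result 2 and the lower bound on the radii, there is a constant $\Lambda\lesssim1$ such that, with probability at least $1-\gamma/2$,
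$$e_j(\bar f)\le\Lambda\varepsilon_j\quad\text{for all }j.$$
Fix such a realization of $\bar f$. Then $\|\bar t-t\|\lesssim\varepsilon_1$. By (12) and Chebyshev's inequality, it remains to bound $E|\operatorname{Rem}_C|$.

**Curvature bounds the minimax risk from below.** Let $h^0,h^1,h^2$ be measurable families of densities in $\Theta$. Suppose that every convex combination of them, with weights depending measurably on $c$, lies in $\mathcal F(\varepsilon')$. For $w$ in the simplex, put
$$V_c(w)=g\Big(\sum_kw_kh^k_c\Big)-\sum_kw_kg(h^k_c),\qquad G_c=\max_w|V_c(w)|.$$

Let $w(c)$ be a measurable maximizer of the continuous function $V_c$. Apply Lemma 1 with complete data and $f^*_c=\sum_kw_k(c)h_c^k$, letting $f^u_c$ equal $h^k_c$ for $u$ in an interval of length $w_k(c)$. This gives $E\max V_C\le2\mathcal R_n(\varepsilon')$. The same argument applies to $-V_c$. Since $V_c$ vanishes at the vertices, both maxima are nonnegative, and so
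$$E\,G_C\le4\mathcal R_n(\varepsilon').\tag{14}$$

**Part (a).** Choose $f^\circ\in\mathcal F(\varepsilon/2)$, put $s_0=1/(2+2\Lambda)$, and take
$$h^0=f^\circ,\qquad h^1=f^\circ+s_0(f-f^\circ),\qquad h^2=f^\circ+s_0(\bar f-f^\circ).$$
At each $c$, any convex combination $h$ satisfies
$$\|D_jh\|_\mu\le\|D_jf^\circ\|_\mu+s_0\|D_jf\|_\mu+s_0\|D_j\bar f\|_\mu .$$
Hence $e_j(h)\le\varepsilon_j$, and (14) holds with $\varepsilon'=\varepsilon$.

Fix $c$. On the triangle $s,s'\ge0$, $s+s'\le1$, write
$$U(s,s')=g\{f^\circ+s(f-f^\circ)+s'(\bar f-f^\circ)\}=P/Q,$$
where $P$ and $Q$ are polynomials of degree at most $N$ and $1/B\le Q\le B$. Subtract from $U$ the affine function that agrees with it at $(0,0)$, $(s_0,0)$ and $(0,s_0)$. The difference is $P_1/Q$, where $P_1$ has degree at most $N+1$. On the small triangle with these three vertices, $|P_1|\le BG_c$.

All norms on the space of bivariate polynomials of degree at most $N+1$ are equivalent. Thus, on the whole triangle, $|P_1|+|\nabla P_1|\lesssim G_c$ and $|\nabla Q|\lesssim1$. Now
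$$\operatorname{Rem}_c=U(0,1)-U(1,0)+(\partial_s-\partial_{s'})U(0,1).$$
This expression vanishes for affine functions, so $U$ may be replaced by $P_1/Q$. Therefore $|\operatorname{Rem}_c|\lesssim G_c$, and (14) proves (a).

**Part (b).** Take $h^0=h^1=f$ and $h^2=\bar f$, so that (14) holds with $\varepsilon'=(1+\Lambda)\varepsilon$. Let $V(s)$ be $g\{f+s(\bar f-f)\}$ minus its chord on $[0,1]$. Then $\max_{[0,1]}|V|=G_c$ and $\operatorname{Rem}_c=-V'(1)$.

We use two classical facts. First, a function that is holomorphic and bounded on a fixed neighbourhood of $[0,1]$ has geometrically decreasing Chebyshev coefficients (Trefethen, 2013, Theorem 8.1). Second, by the Markov brothers' inequality, a polynomial of degree $k$ satisfies $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.

It follows that the degree $k$ Chebyshev truncation $P_k$ of $V$ satisfies $|V-P_k|+|V'-P_k'|\lesssim\varrho^k$ on $[0,1]$, for some $\varrho<1$ depending only on $B$. Applying the second fact to $P_k$ gives
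$$|\operatorname{Rem}_c|\lesssim k^2(G_c+\varrho^k).$$
Take $k$ to be a multiple of $\log n$ large enough that $k^2\varrho^k\lesssim n^{-1/2}$, and apply (14). ∎

## Proof of Results 6 and 7. Upper Bounds

**Lemma 2.** *Let $Y$ be binary, let $f$ and $f^\circ$ take values in $\Theta$, and let $f^\circ$ satisfy (6). Then*
$$\|m_0-m_0^\circ\|\lesssim\|p-p^\circ\|+\|t-t^\circ\|.$$

*Proof.* Fix $c$, and put $d=\|p-p^\circ\|_\mu+\|t-t^\circ\|_\mu$. Let $h=f/f^\circ$ and $k_{ay}=f_Z(a,y)/f_Z^\circ(a,y)$. Since $h=k\,t/t^\circ$, we have $\|h-k\|_\mu\lesssim d$.

Let $h_a=E^\circ(h\mid A=a,L)$. Up to an $L^2$ error of order $d$,
$$h_a=k_{a0}+(k_{a1}-k_{a0})m_a^\circ .$$
Also $\omega/\omega^\circ=h_1/h_0$, so $\|h_1-h_0\|_\mu\lesssim d$.

Multiply $h_1-h_0$ by $Av$ and take the expectation under $f^\circ$. By (6), $E^\circ(Av)=E^\circ(Avm_1^\circ)=0$, while $E^\circ(Avm_0^\circ)\ge\delta$. Hence $|k_{01}-k_{00}|\lesssim d$. The identity
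$$m_a-m_a^\circ=m_a^\circ(1-m_a^\circ)\,\frac{h(a,1,L)-h(a,0,L)}{h_a}\tag{15}$$
now gives $\|m_0-m_0^\circ\|_\mu\lesssim d$. Square and integrate over $c$. ∎

Every law in $\mathcal P(\varepsilon)$ has $p$, $m$ and $t$ within $3/2$ times the respective radii of those of $f^\circ$. Consider the one-step estimator evaluated at $(f^\circ,\hat\pi)$. By (1)–(3), its risk is at most a multiple of
$$\varepsilon_p\varepsilon_m+\varepsilon_\pi\varepsilon_t+n^{-1/2}.$$
In Types II and III, Lemma 2 lets us replace $\varepsilon_m$ by $\min(\varepsilon_m,\varepsilon_p+\varepsilon_t)$.

In Type I, the estimator $\mathbb P_n\{Au(Y,C)\}$ has bias
$$E\big(A\big[\{u(1,C)-u(0,C)\}(m_1-m_1^\circ)+m_0^\circ-m_0\big]\big)=O(\varepsilon_m).$$
In Type II, $E(u\mid L,C)-pm_0$ is a Lipschitz function of $(p,m)$ that vanishes at $(p^\circ,m^\circ)$. So $\mathbb P_nu$ has bias $O(\varepsilon_p+\varepsilon_m)$. Both estimators have variance $O(1/n)$. Choosing the best available estimator proves the upper bound in Result 6.

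For Result 7(a), Type I is covered by Result 4. In the other types, apply Lemma 2 to $f$ and to $\bar f$, and use (13). This gives
$$\|\bar m_0-m_0\|\lesssim\min(\varepsilon_m,\varepsilon_p+\varepsilon_t)+\xi .$$
Substituting this bound in the proof of Result 4 proves (a). ∎

## Proof of Results 6 and 7. Lower Bounds

All constructions are made at each $c$, and expectations under $f^\circ$ are conditional on $c$. The parameters $\alpha,\beta\ge0$ are sufficiently small constant multiples of the orders indicated. Every perturbation is bounded pointwise. Assumption 6 then ensures that the densities lie in $\Theta$ and that the patched laws lie in $\mathcal P(\varepsilon)$.

**The confounding term.** Keep $\pi=\hat\pi$. For a bounded function $s(A,Y,L)$, let
$$r=\alpha A+\beta s-E^\circ(\alpha A+\beta s),\qquad f^\pm=f^\circ(1\pm r),\qquad r_a=E^\circ(r\mid A=a,L).$$
Take $\alpha\asymp\varepsilon_p$, and use one of the following choices.

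| Choice | $s$ | $\beta$ | $r_1-r_0$ | Change in $t$ |
|---|---|---|---|---|
| (i) | $(1-A)(Y-m_0^\circ)$ | $\asymp\min(\varepsilon_m,\varepsilon_t)$ | $\alpha$ | $O(\beta)$ |
| (ii) | $(1-A)Y$ | $\asymp\min(\varepsilon_m,\varepsilon_p)$, with $\beta\le\alpha/2$ | $\alpha-\beta m_0^\circ$ | none |
| (iii), Type I | $(1-A)Y+Au(Y)$ | $\asymp\varepsilon_m$ | $\alpha$ | none |

In each case $\omega^\pm=\omega^\circ(1\pm r_1)/(1\pm r_0)$. So $p$ changes by $O(\alpha)$, and
$$\omega^+-\omega^-=\frac{2\omega^\circ(r_1-r_0)}{1-r_0^2}\gtrsim\alpha .$$
By (15), $m$ changes by $O(\beta)$, and
$$m_0^\pm-m_0^\circ=\pm\beta\,\frac{m_0^\circ(1-m_0^\circ)}{1\pm r_0},$$
so that $m_0^+-m_0^-\gtrsim\beta$.

Let $w(l)$ be the density of $L$ on the event $A=0$. Then $g=\int w\,\omega\,m_0\,d\mu(l)$, and the three functions $w$, $w\omega$ and $wm_0$ are linear in $f$. Therefore
$$\frac{g(f^+)+g(f^-)}2-g(f^\circ)=\int\frac{w^+w^-}{2(w^++w^-)}(\omega^+-\omega^-)(m_0^+-m_0^-)\,d\mu(l)\gtrsim\alpha\beta .$$

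The observed data law is linear in $f$ when $\pi$ is fixed, so Lemma 1 applies with $f^*=f^\circ$. Choices (i) and (ii) give $\mathcal M_n\gtrsim\varepsilon_p\min(\varepsilon_m,\varepsilon_p+\varepsilon_t)$. In Type I, choice (iii) gives $\mathcal M_n\gtrsim\varepsilon_p\varepsilon_m$.

**The missingness term.** Now let $r(Z,L)$ be any function with $|r|\lesssim1$ and $E^\circ(r\mid Z)=0$. For each of the four values $z$ of $Z$, let $\nu_z=\int r(z,l)f_L^\circ(l)\,d\mu(l)$. For $z_0\in\{0,1\}^2$ and $\sigma=\pm1$, define
$$f^{z_0,\sigma}(z,l)=f^\circ(z,l)\big[1+\sigma\beta\{r(z_0,l)-\nu_{z_0}\}\big],$$
$$\pi^{z_0,\sigma}(z)=\hat\pi(z)\big\{1+\sigma\alpha I(z=z_0)+\alpha\beta\nu_z/4\big\}.$$

These densities alter only the marginal law of $L$. They leave $p$ and $m$ unchanged, and the average of $g$ over the eight laws is $g(f^\circ)$. The changes in $\pi$ and $t$ are $O(\alpha)$ and $O(\beta)$.

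Put $f^*=f^\circ(1+\alpha\beta r/4)$. Averaging over the eight laws gives
$$\frac18\sum_{z_0,\sigma}\pi^{z_0,\sigma}f^{z_0,\sigma}=\hat\pi f^\circ\Big\{1+\frac{\alpha\beta}4\nu_z+\frac{\alpha\beta}4(r-\nu_z)\Big\}=\hat\pi f^*,$$
and
$$\frac18\sum_{z_0,\sigma}f_Z^{z_0,\sigma}=f^\circ_Z=f_Z^* .$$
The observed data law is a linear function of the pair $(\pi f,f_Z)$. The average of the eight observed data laws is therefore the observed data law of $(f^*,\hat\pi)$, and Lemma 1 applies.

For any $\Delta\le\varepsilon_\pi\varepsilon_t$, we can choose $\alpha\asymp\varepsilon_\pi$ and $\beta\lesssim\varepsilon_t$ with $\alpha\beta\asymp\Delta$. The functions $p$, $m$ and $t$ of $f^*$ differ from those of $f^\circ$ by $O(\alpha\beta)$, which is within the radius for $t$. We make three choices of $r$.

*First,* take
$$r=(1-A)\frac{Y-m_0^\circ}{m_0^\circ(1-m_0^\circ)}\{\omega^\circ-E^\circ(\omega^\circ\mid A=0)\}.$$
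Then $E^\circ(r\mid A,L)=0$ and $E^\circ(rY\mid A)=0$. Because $Y$ is binary, it follows that $E^\circ(r\mid Z)=0$. It also follows that $p^*=p^\circ$. Since $g=E\{(1-A)\omega Y\}$,
$$g(f^*)-g(f^\circ)=\frac{\alpha\beta}4\operatorname{pr}^\circ(A=0)\operatorname{var}^\circ(\omega^\circ\mid A=0)\gtrsim\Delta .$$

With $\Delta=\min(\varepsilon_\pi\varepsilon_t,\varepsilon_m)$, the pair $(f^*,\hat\pi)$ lies in $\mathcal P(\varepsilon)$, so $\mathcal M_n\gtrsim\Delta$. With $\Delta=\varepsilon_\pi\varepsilon_t$ and $\hat p=p^\circ$, the pair lies in $\mathcal P_0$. This gives the term $\varepsilon_\pi\varepsilon_t$ in Result 7(b).

*Second,* under (6), take $r=Av$. Then $m^*=m^\circ$, and
$$g(f^*)-g(f^\circ)=\frac{\alpha\beta}4E^\circ(Avm_0^\circ)\gtrsim\Delta .$$
With $\Delta=\min(\varepsilon_\pi\varepsilon_t,\varepsilon_p)$, the pair lies in $\mathcal P(\varepsilon)$. Combined with the first choice, this gives $\mathcal M_n\gtrsim\min(\varepsilon_\pi\varepsilon_t,\varepsilon_p+\varepsilon_m)$.

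*Third,* in Type III, take $r=v$. Both $p$ and $m$ are unchanged, and the last display still holds. We may therefore take $\Delta=\varepsilon_\pi\varepsilon_t$.

The confounding and missingness bounds together give $\mathcal M_n(\varepsilon)\gtrsim\rho(\varepsilon)$ in each type. This completes the proof of Result 6 and supplies the remaining term in Result 7(b). ∎
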